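# Global Practical Stability of Finite Swarms under Kernel Density Feedback in a Box

Claude

*Autonomous unpublished manuscript*

**Abstract.** A swarm can be steered to a target density by forming a kernel estimate of its density and feeding it to a velocity law that makes the error diffuse. Existing guarantees for this law treat the estimation error as an external input, although the controlled robots produce it. This paper analyzes the actual closed loop of $N$ robots. The setting is the unit cube in any dimension $n$, a reflected Gaussian kernel of sufficiently small bandwidth $h$, constant gain and noise level $\alpha\ge\sigma>0$, and a $W^{2,\infty}$ target with zero normal derivative. For a positive target and every initial configuration, the mean-square error decays at a rate proportional to $\alpha$ to the level $O(h^2+1/(Nh^{n+2}))$ and stays there for all time. Targets that vanish, including disconnected shapes, are approached at an algebraic rate. We also show that the large-population limit need not be the diffusion equation for which the law was designed. For $L^2$ initial densities, $h\to0$ and $Nh^{n+2}\to\infty$, it is a free boundary problem of dam type, provided that $\alpha=\sigma$ or that the denominator of the law has a floor $\delta$ with $h\ll\delta\ll1$.

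**Index Terms.** Density feedback, free boundary problems, interacting particle systems, swarm robotics.

## I. Introduction

Top-down swarm design specifies a task by a target density $p^*$ and derives the robots' velocities from a partial differential equation (PDE). The design is useful only if finitely many robots, which never have access to a true density, inherit the behavior of the PDE.

Eren and Açıkmeşe [1] chose the velocity so that the density error solves a heat equation, and implemented it by kernel density estimation (KDE). Zheng, Han and Lin [2] extended this law to noisy robots, allowing general domains and variable coefficients. They proved exponential convergence with the exact density $p$, provided that $p$ stays positive. With an estimate $\hat p$, they proved input-to-state stability with respect to the error $\hat p/p-1$. Unless the gain equals the noise level, this requires $\nabla\log(\hat p/p)$ to be uniformly small.

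Two questions remain. The first is whether the loop closes. The estimate drives the robots, so their positions are not independent samples, and the consistency theory of KDE does not apply. Moreover, the law divides by $\hat p$, which is tiny in empty regions. The second question is what the swarm does when the solution of the intended heat equation becomes negative.

Later work couples a modified law to a density filter at the PDE level [3], or proves robustness with the estimator treated as prescribed [4]. Emerick, Chhatoi and Bamieh [5] address positivity for the exact-density law under hypotheses on the data that preserve it. Finite-population results exist for other controllers. Craig *et al.* [6] analyze a blob method for a weighted porous medium equation. Kalise, Moschen and Pavliotis [7] stabilize interacting agents through finitely many empirical moments, for initial states near the target and times up to $e^{cN}$.

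For a uniform target and no noise, the law of [1] is the diffusion velocity method [8]. Agazzi, Bruno, Pasqualotto and Rigollet [9] proved its convergence for a Bessel kernel and smooth positive data, with a particle result in dimension one. We know of no global finite-population guarantee for the law of [2].

We work on the unit cube with constant coefficients $\alpha\ge\sigma>0$, small bandwidth $h$, and a $W^{2,\infty}$ target with zero normal derivative. There are three contributions.

1. **Global stability.** If $p^*>0$, then for every $N$, every initial configuration and every $t>0$,
$$\mathbb E\|\hat p(t)-p^*\|_{L^2}^2\le C(\sigma t)^{-n/2}e^{-c\alpha t}+C\Big(h^2+\frac{\sigma}{\alpha Nh^{n+2}}\Big).$$
Nothing is assumed about the estimation error (Theorem 1). An algebraic bound holds when $p^*$ vanishes (Theorem 2).

2. **Accuracy.** For positive $W^{3,\infty}$ targets and $h=N^{-1/(n+4)}$, the long-run $L^1$ error is $O(N^{-2/(n+4)}\log N)$ (Theorem 3). Up to the logarithm, this is the error of KDE on independent samples of the target.

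3. **The continuum model.** For $L^2$ initial densities, $h\to0$ and $Nh^{n+2}\to\infty$, the swarm converges uniformly in time to the solution of a free boundary problem (Theorem 4). This is proved for all $\alpha\ge\sigma$ when the denominator has a floor $h\ll\delta\ll1$. Without a floor, it is proved when $\alpha=\sigma$ or when the heat solution stays bounded below. The remaining case is left open.

Our Lyapunov function is the mollified $L^2$ energy, which goes back to Oelschläger [10], as does the scaling $Nh^{n+2}\to\infty$. A related quadratic energy is used in [9]. The main new step is a pair of estimates for the empirical measure divided by its own kernel estimate, valid for every configuration. The limit equation has the structure of the dam problem [11], and our uniqueness proof adapts the method that Carrillo [12] used for that problem.

Section II proves the estimates for a fixed configuration, and Section III defines the closed loop. Section IV contains the main results. Section V shows that empty regions do form, and Section VI concludes.

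## II. Preliminaries

### A. Notations and useful lemmas

Let $\omega=(0,1)^n$ and $\mathbb T=(\mathbb R/2\mathbb Z)^n$. A function on $\omega$ is identified with its extension to $\mathbb T$ that is even in each coordinate. A measure on $\bar\omega$ is identified with the average of its $2^n$ mirror images. Lebesgue measure on $\mathbb T$ is normalized to mass one, so even functions have the same integral over $\mathbb T$ and $\omega$.

Spatial integrals are over $\mathbb T$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $L^2$ product and norm, $\|\cdot\|_q$ for the $L^q$ norm, $W_1$ for the Wasserstein distance, and $\vee$ for the maximum.

Let $P_s=e^{s\Delta}$. For $h\in(0,1]$, let $G=P_{h^2/4}$, with convolution kernel $g$, and define the local covariance
$$\Gamma(f,u)=G(f\cdot u)-Gf\cdot Gu .$$
In this section, $c$ and $C$ denote positive constants depending only on $n$.

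**Lemma 1** (Standard inequalities; see [13]). *For $f\in H^1(\mathbb T)$, we have $\|f-P_sf\|\le\sqrt s\,\|\nabla f\|$ and the Gaussian Poincaré inequality $\Gamma(f,f)\le\frac{h^2}{2}G|\nabla f|^2$. If $\int f=0$, the Poincaré and Nash inequalities hold:*
$$\|f\|\le\|\nabla f\|,\qquad \|f\|^{2+4/n}\le C\|f\|_1^{4/n}\|\nabla f\|^2 .$$

### B. A measure divided by its kernel estimate

Let $\mu$ be any probability measure on $\mathbb T$ and let $\delta\in[0,1]$. Set
$$w=G\mu,\qquad \hat p=Gw,\qquad m=\frac{\mu}{\hat p\vee\delta}. \tag{1}$$
The functions $w$ and $\hat p$ are smooth and positive. For scalar or vector fields $F,U\in L^2$, define
$$M(F,U)=\int GF\cdot GU\,dm,\qquad Q(F,U)=\langle F,U\rangle-M(F,U),$$
and write $M(F)=M(F,F)$ and $Q(F)=Q(F,F)$. By symmetry of $G$,
$$M(F,U)=\int (F\cdot U)\,Gm-\int\Gamma(F,U)\,dm. \tag{2}$$

**Lemma 2.** *We have $0\le M(F)\le\|F\|^2$. In particular, $Q$ is positive semidefinite and $m(\mathbb T)\le1$. Moreover, $Gm\le C$, and*
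$$\Big|\int\Gamma(f,u)\,dm\Big|\le Ch\min\{\|f\|,\,h\|\nabla f\|\}\,\|\nabla u\|, \tag{3}$$
$$\|(w\vee\delta)\,Gm-w\|\le Ch\|\nabla w\|. \tag{4}$$

*Proof.* The first claim is a Schur test. By Cauchy–Schwarz, $|GF|^2\le\hat p\,G(|F|^2/w)$, so
$$M(F)\le\int G(|F|^2/w)\,d\mu=\|F\|^2 .$$

Partition $\mathbb T$ into equal cubes with side in $[h/2,h]$. On each cube $I$ we have $\hat p\ge ch^{-n}\mu(I)$, so $m(I)\le Ch^n$. Summing against the Gaussian kernel gives $Gm\le C$.

By Lemma 1, $\Gamma(f,f)\le\min\{G|f|^2,h^2G|\nabla f|^2\}$. The bound on $Gm$ and Cauchy–Schwarz now give (3).

Finally, $w=G((\hat p\vee\delta)m)$, so
$$|(w\vee\delta)\,Gm-w|(y)\le\int g(y-x)\,|w(y)-\hat p(x)|\,m(dx).$$
By Cauchy–Schwarz, the squared $L^2$ norm of the right side is at most $\|Gm\|_\infty\int\Gamma(w,w)\,dm$. Thus (3) gives (4). ∎

The next lemma shows that $m$ acts like Lebesgue measure away from the nearly empty region.

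**Lemma 3.** *For $\ell>0$ and $F\in H^1\cap L^\infty$,*
$$Q(F)\le\int_{\{w<\ell\}}|F|^2+Ch^2\Big(\|\nabla F\|^2+\frac{\|F\|_\infty^2\|\nabla w\|^2}{\ell^2}\Big)+\frac\delta\ell\|F\|_\infty^2\,m(\{\hat p<\delta\}).$$

*Proof.* By (2) and (3),
$$Q(F)\le\int|F|^2(1-Gm)+Ch^2\|\nabla F\|^2 .$$
Let $u=|F|^2/(w\vee\ell)$. Since $0\le|F|^2-uw\le|F|^2 1_{\{w<\ell\}}$,
$$\int(|F|^2-uw)(1-Gm)\le\int_{\{w<\ell\}}|F|^2 .$$
Next, $\int uw=\int Gu\,(\hat p\vee\delta)\,dm$ and $\int uw\,Gm=\int G(uw)\,dm$. Subtracting,
$$\int uw\,(1-Gm)=-\int\Gamma(u,w)\,dm+\int Gu\,(\delta-\hat p)_+\,dm .$$
Conclude with (3), the bound $Gu\le\|F\|_\infty^2/\ell$, and
$$\|\nabla u\|\le2\ell^{-1}\|F\|_\infty\|\nabla F\|+\ell^{-2}\|F\|_\infty^2\|\nabla w\|. \qquad∎$$

## III. Problem formulation

The following assumption is in force throughout.

**Assumption 1.** The gain $\alpha$ and noise level $\sigma$ are constants with $\alpha\ge\sigma>0$. The target $p^*\ge0$ is a probability density in $W^{2,\infty}(\mathbb T)$. Equivalently, it lies in $W^{2,\infty}(\omega)$ and has zero normal derivative.

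The robots are reflected at $\partial\omega$ and obey
$$dX_i=v(X_i,t)\,dt+\sqrt{2\sigma}\,dB_i,\qquad i=1,\dots,N, \tag{5}$$
where the Wiener processes $B_i$ are independent of each other and of the initial positions.

Let $\mu_t=\frac1N\sum_i\delta_{X_i(t)}$ be the empirical measure, and define $w,\hat p,m$ by (1). Then $\hat p$ is the Gaussian kernel estimate of bandwidth $h$ with boundary correction by reflection [14]. The feedback is
$$v=-\frac{\alpha\nabla(\hat p-p^*)-\sigma\nabla\hat p}{\hat p\vee\delta}. \tag{6}$$
For $\delta=0$, this is the law of [2]. We call $\delta$ the floor.

For fixed $N$ and $h$, the drift is Lipschitz on $\mathbb T^N$ and respects reflections. Hence (5) has a unique global solution on $\mathbb T^N$, and folding it into $\bar\omega^N$ gives the reflected system.

**Problem 1.** Bound $\hat p(t)-p^*$ along (5)–(6) for all times and all initial positions, and identify the limit of $\hat p$ as $N\to\infty$.

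## IV. Main results

Unless stated otherwise, constants now depend only on $n$ and $p^*$. Write $a=\min p^*$, $A=\max p^*$, $b=\nabla p^*$, and
$$\Phi=w-Gp^*,\qquad \xi=\nabla w,\qquad \beta=Gb,\qquad \zeta=\nabla\Phi=\xi-\beta .$$
Note that $\int\Phi=0$, $\|\Phi\|_1\le2$, $\Phi\ge-A$, and $\|\hat p-p^*\|\le\|\Phi\|+Ch^2$.

### A. Energy inequality

Let $r=b-G^2b$, so that $\|r\|_\infty\le Ch$. The law (6) reads
$$(\hat p\vee\delta)v=-\alpha G\zeta+\sigma G\xi+\alpha r .$$
For smooth even $\psi$, Itô's formula applied to $\int G\psi\,d\mu$ gives
$$d\langle w,\psi\rangle=\Big[-\alpha M(\zeta,\nabla\psi)-\sigma Q(\xi,\nabla\psi)+\alpha\int r\cdot G\nabla\psi\,dm\Big]dt+dZ^\psi. \tag{7}$$
Here $Z^\psi$ is a martingale whose quadratic variation grows at the rate $\frac{2\sigma}N\int|G\nabla\psi|^2d\mu$.

Let $e_k$, $k\in\mathbb N_0^n$, be the orthonormal cosine basis, with $-\Delta e_k=\lambda_ke_k$ and $\lambda_k=\pi^2|k|^2$. Then
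$$d\langle Z^{e_k}\rangle\le\frac{C\sigma}{N}\lambda_ke^{-\lambda_kh^2/2}\,dt. \tag{8}$$

**Lemma 4.** *Let $V(t)=\mathbb E\|\Phi(t)\|^2$ and $D=\|\zeta\|^2-Q(\beta)$. Then*
$$\dot V\le-\mathbb E\Big[\frac\alpha2M(\zeta)+\sigma D\Big]+C\alpha h^2+\frac{C\sigma}{Nh^{n+2}}. \tag{9}$$

*Proof.* Apply Itô's formula to $\|\Phi\|^2=\sum_k\langle\Phi,e_k\rangle^2$. By (8), the correction term is at most $C\sigma/(Nh^{n+2})$. The rest of the drift is twice the bracket in (7) with $\psi=\Phi$.

Since $Q$ is positive semidefinite,
$$2Q(\xi,\zeta)=Q(\xi)+Q(\zeta)-Q(\beta)\ge D-M(\zeta).$$
Since $m(\mathbb T)\le1$, we also have $2\int r\cdot G\zeta\,dm\le\frac12M(\zeta)+2\|r\|_\infty^2$. Combine these bounds and use $\alpha\ge\sigma$. ∎

It remains to bound $D$ from below. On an empty region $\zeta\approx-\beta$, and the two terms of $D$ cancel there. The following estimate shows that such a region costs almost nothing.

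For $\ell\in(0,1]$, put
$$\mathcal E_\ell=\int_{\{w\ge\ell\}}|\zeta|^2+\int_{\{w<\ell\}}|\xi|^2 .$$
Since $\beta$ is bounded,
$$\|\xi\|^2\le2\mathcal E_\ell+C,\qquad \|\zeta\|^2\le2\mathcal E_\ell+C|\{w<\ell\}|. \tag{10}$$
We have $|\zeta|^2-|\beta|^2=|\xi|^2-2\xi\cdot\beta$, and integration by parts gives
$$\int_{\{w<\ell\}}\xi\cdot\beta=\int(\ell-w)_+\nabla\cdot\beta\le C\ell\,|\{w<\ell\}| .$$
Lemma 3 with $F=\beta$ therefore yields
$$D\ge\mathcal E_\ell-C\ell\,|\{w<\ell\}|-\frac{Ch^2}{\ell^2}(1+\mathcal E_\ell)-\frac{C\delta}\ell\,m(\{\hat p<\delta\}). \tag{11}$$

### B. Global stability

**Lemma 5** (Coercivity). *Let $a>0$. The following hold for every configuration.*

*(a) If $h,\delta\le h_1(n,p^*)$, then $D\ge c\|\zeta\|^2-Ch^2$.*

*(b) If $R\ge1$ and $h,\delta\le h_2(n,p^*,R)$, then $M(\zeta)+R^{-1}\|\zeta\|^2\ge c\|\Phi\|^2$, where $c$ does not depend on $R$.*

*Proof.* (a) Let $\ell,\delta\le a/2$ and $\Psi=\Phi\vee(-a/2)$. Where $\Phi>-a/2$ we have $w>\ell$, so $\|\nabla\Psi\|^2\le\mathcal E_\ell$. Since $\Phi\ge-A$ and $\int\Phi=0$, the Poincaré inequality gives
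$$\frac a{2A}\|\Phi\|^2\le\langle\Phi,\Psi\rangle\le\|\Phi\|\,\|\nabla\Psi\| .$$
Hence $\|\Phi\|^2\le C\mathcal E_\ell$.

We have $|\Phi|\ge a/2$ on $\{w<\ell\}$ and $|G\Phi|\ge a/2$ on $\{\hat p<\delta\}$. By Chebyshev's inequality and $M(\Phi)\le\|\Phi\|^2$,
$$|\{w<\ell\}|+m(\{\hat p<\delta\})\le8a^{-2}\|\Phi\|^2. \tag{12}$$
Thus (10) and (11) give, with $C$ independent of $\ell$,
$$\|\zeta\|^2\le C\mathcal E_\ell,\qquad D\ge\Big(1-C\ell-\frac{Ch^2}{\ell^2}-\frac{C\delta}\ell\Big)\mathcal E_\ell-\frac{Ch^2}{\ell^2}.$$
Fix $\ell$ small, and then $h_1$ small.

(b) We may assume $\|\zeta\|^2<R\|\Phi\|^2$. The Nash inequality then bounds $\|\Phi\|$, and hence $\|\zeta\|$ and $\|\xi\|$, by a constant $C_R$.

Choose a smooth function $S$ with $S(0)=0$ and $0\le S'\le1$, such that $S'=0$ on $(-\infty,-a/2]$ and $S'=1$ on $[-a/4,\infty)$. Then $sS(s)\ge\theta s^2$ for $s\ge-A$, where $\theta=a/(4A)$. Put $\tau=\theta^2/(4R)$, and define $\psi$ and $F$ by
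$$-\Delta\psi=P_\tau\Phi/\|\Phi\|,\qquad F=S'(\Phi)\nabla\psi .$$
Then $\|F\|\le1$ and $F=0$ on $\{w<a/2\}$. The smoothing by $P_\tau$ gives $\|F\|_\infty+\|\nabla F\|\le C_R$. By Lemma 3 with $\ell=a/2$, we get $Q(F)\le C_R(h^2+\delta)$.

By Lemma 1,
$$\langle\zeta,F\rangle=\frac{\langle S(\Phi),P_\tau\Phi\rangle}{\|\Phi\|}\ge\theta\|\Phi\|-\sqrt\tau\,\|\zeta\|\ge\frac\theta2\|\Phi\| .$$
Cauchy–Schwarz for $M$ and for $Q$ now gives
$$M(\zeta)^{1/2}\ge M(\zeta,F)=\langle\zeta,F\rangle-Q(\zeta,F)\ge\Big(\frac\theta2-\sqrt{R\,Q(F)}\Big)\|\Phi\| .$$
For small $h_2$, the right side is at least $\frac\theta4\|\Phi\|$. ∎

**Theorem 1** (Global exponential practical stability). *Let Assumption 1 hold and $\min p^*>0$. There are $c,C>0$ depending only on $n,p^*$, and $h_0>0$ depending only on $n,p^*,\alpha/\sigma$, with the following property. If $0<h\le h_0$ and $0\le\delta\le h_0$, then for every $N\ge1$, all initial positions and all $t>0$,*
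$$\mathbb E\|\hat p(t)-p^*\|^2\le C(\sigma t)^{-n/2}e^{-c\alpha t}+C\Big(h^2+\frac\sigma{\alpha Nh^{n+2}}\Big). \tag{13}$$
*The same bound holds for $\mathbb E\,W_1(\mu_t,p^*)^2$.*

*Proof.* Let $\varepsilon=h^2+\sigma/(\alpha Nh^{n+2})$. Insert Lemma 5, with $R=\alpha/\sigma$, into (9). This gives
$$\dot V\le-c\alpha V-c\sigma\,\mathbb E\|\zeta\|^2+C\alpha\varepsilon. \tag{14}$$
By the Nash and Jensen inequalities, $\mathbb E\|\zeta\|^2\ge cV^{1+2/n}$. Hence $z=(V-C\varepsilon/c)_+$ satisfies, almost everywhere,
$$\dot z\le-c\alpha z-c'\sigma z^{1+2/n}.$$
The second term gives $z(t/2)\le C(\sigma t)^{-n/2}$, whatever $z(0)$ is. The first gives $z(t)\le e^{-c\alpha t/2}z(t/2)$. This proves (13). The last claim follows from $W_1(\mu,p^*)\le Ch+C\|\hat p-p^*\|$. ∎

**Remark 1.** Raising the gain speeds up convergence and lowers the noise term in (13). It does not restrict the initial states, and affects only the admissible $h$ and $\delta$. Some noise is necessary: if $\sigma=0$, robots that start at one point never separate.

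Shape formation calls for targets that vanish on part of the domain. These are covered by the next result.

**Theorem 2** (Targets that may vanish). *Let Assumption 1 hold. There are $C,h_0>0$ depending on $n,p^*,\alpha,\sigma$ such that, if $h,\delta\le h_0$ and $Nh^{n+2}\ge1$, then for all initial positions and all $t\ge1$,*
$$\mathbb E\|\hat p(t)-p^*\|^2\le C\Big(t^{-1/2}+(h+\delta)^{1/6}+(Nh^{n+2})^{-1/3}\Big).$$

*Proof.* Take $\ell=\sqrt{h+\delta}$. For small $h_0$, (11) gives $D\ge\frac12\mathcal E_\ell-C\ell$.

The function $\Lambda(s)=s^3(1+s)^{2/n-2}$ is increasing and convex on $[0,\infty)$, and $\Lambda(s)\le\min\{s^3,s^{1+2/n}\}$. We claim that
$$\Lambda(s)\le C(\mathcal E_\ell+\ell)\qquad\text{for } s=\|\Phi\|^2. \tag{15}$$
By the Nash inequality and (10), $s^{1+2/n}\le C(\mathcal E_\ell+1)$. This proves (15) when $\mathcal E_\ell\ge1$.

Otherwise $s\le C$. Let $\Psi=(\Phi-\ell)_+$. Where $\Phi>\ell$ we have $w>\ell$, so
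$$\|\Psi\|^2\le\langle\Phi,\Psi\rangle\le\|\Phi\|\,\|\nabla\Psi\|\le(s\,\mathcal E_\ell)^{1/2}.$$
Since $\Phi_-\le A$ and $\int\Phi_-=\int\Phi_+$,
$$s\le\|\Phi_+\|^2+A\|\Phi_+\|\le C(\|\Psi\|+\ell).$$
Hence $s^4\le C(s\,\mathcal E_\ell+\ell^4)$. Treating $s\le\ell$ and $s>\ell$ separately gives $s^3\le C(\mathcal E_\ell+\ell^3)$, which proves (15).

By (9) and Jensen's inequality,
$$\dot V\le-c\Lambda(V)+C\eta,\qquad \eta=\ell+\frac1{Nh^{n+2}}\le2 .$$
Let $V_*=\Lambda^{-1}(C\eta/c)\le C\eta^{1/3}$. As $\Lambda$ is superadditive, $z=(V-V_*)_+$ satisfies $\dot z\le-c\Lambda(z)$. Since $1/\Lambda$ is integrable at infinity, $z(1)\le C$. After time $1$ we have $\dot z\le-cz^3$, so $z(t)\le Ct^{-1/2}$. ∎

### C. Long-run accuracy

Theorem 1 bounds the error by the square root of $h^2+1/(Nh^{n+2})$. In $L^1$, the square root can be removed at the cost of a logarithm.

**Theorem 3.** *In the setting of Theorem 1, suppose also that $p^*\in W^{3,\infty}(\mathbb T)$. Then, with $C=C(n,p^*,\alpha,\sigma)$,*
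$$\limsup_{T\to\infty}\frac1T\int_0^T\mathbb E\|\hat p(t)-p^*\|_1\,dt\le C\Big(h^2+\frac1{Nh^{n+2}}\Big)\log\frac2h .$$

*Proof.* Let $\varepsilon_1=h^2+1/(Nh^{n+2})$. Integrating (14) shows that the long-run average of $\mathbb E\|\zeta\|^2$ is at most $C\varepsilon_1$.

The bracket in (7) equals $-\alpha\langle\zeta,\nabla\psi\rangle+\mathcal R(\psi)$, where
$$\mathcal R(\psi)=Q\big((\alpha-\sigma)\zeta-\sigma\beta,\nabla\psi\big)+\alpha\int r\cdot G\nabla\psi\,dm .$$
Lemma 3 with $\ell=a/2$, together with (12) and $\|\Phi\|\le\|\zeta\|$, gives
$$Q(F)\le C(h^2+\|\zeta\|^2)\|F\|_{W^{1,\infty}}^2 .$$
Apply this to $\beta$ and $\nabla\psi$. Since $Q(\zeta)\le\|\zeta\|^2$, and now $\|r\|_\infty\le Ch^2$, we obtain
$$|\mathcal R(\psi)|\le C(h^2+\|\zeta\|^2)\|\nabla\psi\|_{W^{1,\infty}} .$$

Solving (7) mode by mode yields
$$\langle G\Phi(t),\psi\rangle=\langle GP_{\alpha t}\Phi(0)+Y(t),\psi\rangle+\int_0^t\mathcal R_s(GP_{\alpha(t-s)}\psi)\,ds,$$
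where
$$Y(t)=\sum_{k\ne0}e_k\int_0^te^{-\lambda_k(\alpha(t-s)+h^2/4)}\,dZ^{e_k}_s .$$
By (8), $\mathbb E\|Y(t)\|^2\le C/(Nh^n)\le C\varepsilon_1^2$.

For $\|\psi\|_\infty\le1$, the heat kernel bounds on $\mathbb T$ give
$$\|\nabla GP_{\alpha s}\psi\|_{W^{1,\infty}}\le\frac{Ce^{-cs}}{s+h^2},$$
and the integral of the right side over $s>0$ is at most $C\log(2/h)$. Take the supremum over such $\psi$, then the expectation, and then the time average. The initial term disappears in the limit. Finally, $\|\hat p-p^*-G\Phi\|_1\le Ch^2$. ∎

For $h=N^{-1/(n+4)}$, the bound is $O(N^{-2/(n+4)}\log N)$. The classical rate for this estimator on independent samples is $N^{-2/(n+4)}$ [15].

### D. The large-population limit

The law (6) was designed to produce
$$\bar p(t)=p^*+P_{\alpha t}(p_0-p^*),$$
where $p_0$ is the initial density. This function can become negative (Section V). We replace the heat equation by
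$$\partial_tp=\alpha\nabla\cdot(\nabla p-\chi\nabla p^*),\qquad p\ge0,\quad 0\le\chi\le1,\quad p\,(1-\chi)=0. \tag{16}$$
Where $p>0$, this is the intended equation. Where $p=0$, it allows a flux $\alpha\chi\nabla p^*$ through a region that holds no mass.

A *solution* of (16) is a pair of even functions $(p,\chi)$ that satisfies (16) on $\mathbb T$, with the equation understood in distributions, such that $p\in C([0,T];L^2)\cap L^2(0,T;H^1)$ for all $T$. Evenness encodes the no-flux boundary condition.

**Theorem 4** (Free boundary limit). *Let Assumption 1 hold and let $p_0\in L^2(\omega)$ be a density. Then (16) has a solution with $p(0)=p_0$, and $p$ is unique.*

*Let $N\to\infty$ with $h\to0$, $\delta\to0$ and $Nh^{n+2}\to\infty$. Suppose that $\mu_0\to p_0$ weakly in probability and $\sup_N\mathbb E\|G\mu_0\|^2<\infty$. Suppose also that one of the following holds:*

*(i) $\delta>0$ and $h/\delta\to0$;*

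*(ii) $\alpha=\sigma$;*

*(iii) $\bar p$ has a positive lower bound on $\omega\times(0,T)$ for each $T$.*

*Then $\hat p\to p$ in $L^2(\omega\times(0,T))$ in probability for each $T$, and*
$$\sup_{t\ge0}\mathbb E\,W_1(\mu_t,p(t))\to0 .$$

Cases (ii) and (iii) allow $\delta=0$. Independent samples from $p_0$ satisfy the initial hypotheses, since then $\mathbb E\|G\mu_0\|^2\le\|p_0\|^2+C/(Nh^n)$.

*Proof.* Uniqueness is proved in the Appendix. Fix $T$ and realize all the systems on one probability space.

*Step 1: reduction to a deterministic claim.* Since $D\ge\|\zeta\|^2-\|\beta\|^2$, (9) gives
$$\mathbb E\int_0^T\|\xi\|^2dt\le C_T, \tag{17}$$
with $C_T$ independent of $N$. By (8) and Doob's inequality, every subsequence has a further subsequence along which, almost surely and for all $k$,
$$\sup_{t\le T}|Z_t^{e_k}|\to0,\qquad \langle w(0),e_k\rangle\to\langle p_0,e_k\rangle. \tag{18}$$
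Consider any sequence of realizations that satisfies (18) and $\int_0^T\|\xi\|^2dt\le L$ for some fixed $L$. We show that a subsequence converges to a solution of (16).

*Step 2: compactness.* The bracket in (7) is bounded by $C_\psi(1+\|\xi\|)$. By the Arzelà–Ascoli theorem, each coefficient $\langle w,e_k\rangle$ converges uniformly on $[0,T]$ along a subsequence. Also,
$$\sum_{\lambda_k>\lambda}\langle w,e_k\rangle^2\le\|\xi\|^2/\lambda .$$
Hence $w$ converges in $L^2(\mathbb T\times(0,T))$ to some $p\ge0$, and $\xi\rightharpoonup\nabla p$. Since $Gm\le C$, we may assume that $Gm\rightharpoonup\chi\ge0$ and $\xi\,Gm\rightharpoonup J$ weakly in $L^2$.

For smooth $F$, Lemma 2 and (2) give $\int|F|^2Gm\le\|F\|^2+Ch^2\|\nabla F\|^2$. Thus $\chi\le1$.

By (4), $p\,(Gm-1)\to0$ in $L^2$, so $Gm\to1$ in measure on $\{p>0\}$. Therefore
$$\chi=1\quad\text{and}\quad J=\nabla p\qquad\text{on }\{p>0\}. \tag{19}$$

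*Step 3: the limit equation.* The bracket in (7) equals
$$-\sigma\langle\xi,\nabla\psi\rangle-(\alpha-\sigma)M(\xi,\nabla\psi)+\alpha M(\beta,\nabla\psi)+O(h).$$
Passing to the limit with (2) and (3), we find
$$\partial_tp=\nabla\cdot\big(\sigma\nabla p+(\alpha-\sigma)J-\alpha\chi b\big),\qquad p(0)=p_0 .$$
In particular, $\partial_tp\in L^2(0,T;H^{-1})$, so $p\in C([0,T];L^2)$. In case (ii), this is (16).

In case (i), let $S_\delta(s)=\int_0^s\min\{1,s'/\delta\}\,ds'$. By (4),
$$\int_0^T\|\xi\,Gm-\nabla S_\delta(w)\|_1\,dt\le CLh/\delta\to0 .$$
Since $|S_\delta(w)-w|\le\delta$, we get $J=\nabla p$, and (16) follows.

In case (iii), $z=\bar p-p$ solves $\partial_tz=\alpha\Delta z+\nabla\cdot U$ with $z(0)=0$. By (19), the field $U\in L^2$ vanishes on $\{p>0\}$. Test with $\min\{z_+,a'\}$, where $0<a'<\inf\bar p$. The gradient of this function vanishes almost everywhere on $\{p=0\}$, so $U$ drops out and we obtain $z\le0$. As $\int z=0$, we have $p=\bar p$, which solves (16) with $\chi=1$.

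*Step 4: conclusion.* For existence, take independent initial samples and parameters as in case (i). By (17) and Fatou's lemma, a sequence of realizations as in Step 1 exists.

By uniqueness, every sequence as in Step 1 converges to the same $p$. By (17), the bound $\int_0^T\|\xi\|^2dt\le L$ fails with probability at most $C_T/L$. Thus $w\to p$ in $L^2$ in probability. The same holds for $\hat p$, because $\|\hat p-w\|\le h\|\xi\|$.

The uniform convergence of all coefficients also gives $\sup_{t\le T}W_1(\mu_t,p(t))\to0$ in probability, and hence in mean. By Theorem 2,
$$\mathbb E\,W_1(\mu_t,p^*)\le Ct^{-1/4}+o(1)$$
uniformly in $t\ge1$. It follows that $W_1(p(t),p^*)\le Ct^{-1/4}$. Use the triangle inequality for $t\ge T$, and let $T\to\infty$. ∎

## V. Examples

Suppose that $\bar p$ is negative somewhere in $\omega\times(0,T)$. Then no sequence of swarms converges to it. Moreover, the solution of (16) vanishes on a subset of positive measure, since otherwise $\chi=1$ and $p=\bar p$. This happens with smooth, strictly positive data.

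**Example 1.** Let $p^*$ be any smooth, positive, nonconstant target, and choose $x_0\in\omega$ with $\Delta p^*(x_0)>0$. If $p_0$ is smooth and vanishes near $x_0$, then
$$\bar p(x_0,t)=-\alpha t\,\Delta p^*(x_0)+o(t)<0$$
for small $t$. At one such time, the inequality persists after $p_0$ is mixed with a small multiple of the uniform density.

**Example 2.** Let $p_0=1$, as in the simulation of [2]. Take a smooth positive density $q$ equal to $3$ near $x_0$, and fix $t>0$ with $P_{\alpha t}q(x_0)>2$. Modify $q$, by a change small in $L^1$, into a smooth positive density $p^*$ with $p^*(x_0)=\frac12$ and $P_{\alpha t}p^*(x_0)>2$. Then
$$\bar p(x_0,t)=1+\tfrac12-P_{\alpha t}p^*(x_0)<0 .$$
So a narrow gap in the target is enough to empty a region. Theorem 1 shows that the swarm still approaches the target.

## VI. Conclusions

On a cube with constant coefficients $\alpha\ge\sigma>0$ and small bandwidth, kernel density feedback brings a large finite swarm close to any target satisfying Assumption 1. It does so from every initial configuration, with mean-square bounds that hold for all later times. Under the hypotheses of Theorem 4, its continuum model is the free boundary problem (16).

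We have not identified the limit when $\delta=0$, $\alpha>\sigma$ and $\bar p$ is not bounded away from zero, although the stability results cover that case. General domains and variable coefficients also remain to be treated.

## Appendix: Uniqueness for (16)

We show that $\int(u-\tilde u)_+\,dx$ is nonincreasing in time for any two solutions $(u,\chi)$ and $(\tilde u,\tilde\chi)$. The method is Kruzhkov's doubling of variables [16], applied to the evolution dam problem in [12]. Rescale time so that $\alpha=1$. The field $b$ is Lipschitz, and we put $f=\nabla\cdot b\in L^\infty$.

### A. Identities for one solution

Let $S'$ be Lipschitz and piecewise $C^1$. The factor $1-\chi$ vanishes outside $\{u=0\}$, and $\nabla u=0$ almost everywhere on that set. The chain rule therefore gives
$$\partial_tS(u)-\nabla\cdot(S'(u)\nabla u)+S''(u)|\nabla u|^2+S'(u)f=S'(0)\,\nabla\cdot((1-\chi)b). \tag{20}$$
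Take $S'(s)=H_\epsilon(s):=\min\{s_+/\epsilon,1\}$. As $\epsilon\to0$, in distributions,
$$H_\epsilon'(u)|\nabla u|^2\to\nu:=\Delta u-\partial_tu-1_{\{u>0\}}f .$$
So $\nu$ is a nonnegative Radon measure on $\mathbb T\times(0,T)$, and the equation gives
$$\nabla\cdot((1-\chi)b)=1_{\{u=0\}}f-\nu,\qquad b\cdot\nabla\chi=\nu-\chi1_{\{u=0\}}f. \tag{21}$$
Here $b\cdot\nabla\chi$ means $\nabla\cdot(\chi b)-\chi f$.

Let $\rho_\eta$ be a standard space-time mollifier. For Lipschitz $b$ and bounded $\chi$, the commutator lemma [17, Lemma II.1] states that
$$b\cdot\nabla(\rho_\eta*\chi)-\rho_\eta*(b\cdot\nabla\chi)\to0\quad\text{in }L^1_{\rm loc}.$$
Let $\gamma\in C^1([0,1])$. Mollify the second identity in (21), multiply by $\gamma'(\rho_\eta*\chi)$, and let $\eta\to0$. This yields
$$\nabla\cdot(\gamma(\chi)b)\le(\max\gamma')\,\nu+\big(\gamma(\chi)-\chi\gamma'(\chi)1_{\{u=0\}}\big)f .$$

Fix $k\in[0,1]$. Approximate $(s-k)_+$ and $(k-s)_+$ by functions $\gamma$ whose derivatives lie in $[0,1]$ and $[-1,0]$, and converge pointwise to $1_{\{s\ge k\}}$ and $-1_{\{s\le k\}}$, respectively. For $(1-s)_+$, simply take $\gamma(s)=1-s$. We obtain
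$$\nabla\cdot((\chi-k)_+b)\le\nu+\big((\chi-k)_+-\chi1_{\{\chi\ge k,\,u=0\}}\big)f, \tag{22}$$
$$\nabla\cdot((k-\chi)_+b)\le-1_{\{k=1\}}\nu+\big((k-\chi)_++\chi1_{\{\chi\le k,\,u=0\}}\big)f. \tag{23}$$

### B. Comparison of two solutions

Regard $(u,\chi,\nu)$ as depending on $(x,t)$, and $(\tilde u,\tilde\chi,\tilde\nu)$ as depending on $(y,s)$. Let
$$\varphi=\vartheta(t)\rho_\eta(x-y,t-s),\qquad 0\le\vartheta\in C_c^\infty(0,T).$$
Integrals below are over all four variables, and $o(1)$ refers to $\eta\to0$. Note that $\int|f(x)-f(y)|\varphi=o(1)$.

Apply (20) to $u$ with $S'=H_\epsilon(\cdot-\tilde u)$, and to $\tilde u$ with $S'=-H_\epsilon(u-\cdot)$. Test both with $\varphi$ and add. Since $\nabla_x\varphi=-\nabla_y\varphi$, integration by parts combines the gradient terms into
$$\int H_\epsilon'(u-\tilde u)|\nabla u-\nabla\tilde u|^2\varphi\ \ge\ \int1_{\{\tilde u=0\}}H_\epsilon'(u)|\nabla u|^2\varphi .$$
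Let $\epsilon\to0$ and use (21). The result is
$$-\int(u-\tilde u)_+\vartheta'\rho_\eta+I_\eta\le o(1), \tag{24}$$
where
$$I_\eta=\int\varphi\,\big[1_{\{\tilde u=0\}}\nu-1_{\{u>0\}}\tilde\nu+1_{\{u>0,\,\tilde u=0\}}f(y)\big].$$

It remains to show that $I_\eta\ge o(1)$. Let $\Xi=(\chi-\tilde\chi)_+$. Checking the three cases $\tilde u>0$, $u=\tilde u=0$ and $u>0=\tilde u$ shows that
$$\Xi+1_{\{\chi\ge\tilde\chi,\,\tilde u=0\}}\big(\tilde\chi-\chi1_{\{u=0\}}\big)=1_{\{u>0,\,\tilde u=0\}}. \tag{25}$$

For each $(y,s)$ with $\tilde u=0$, use (22) with $k=\tilde\chi$. Where $\tilde u>0$, we have $\Xi=0$. For each $(x,t)$, use (23) for the second solution with $k=\chi$, noting that $k=1$ where $u>0$. Test these inequalities with $\varphi$, add them, and replace $f(x)$ by $f(y)$. By (25),
$$\int\Xi\,(b(x)-b(y))\cdot\nabla_y\varphi\le I_\eta+\int\Xi\,f(y)\,\varphi+o(1).$$
Equivalently,
$$I_\eta\ge\int\Xi\;\nabla_y\cdot\big[(b(x)-b(y))\varphi\big]+o(1).$$

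The kernel multiplying $\Xi$ has zero integral in $y$. It is bounded by $C\eta^{-n-1}$ and supported within distance $\eta$ of the diagonal. We may therefore subtract $(\chi(x,t)-\tilde\chi(x,t))_+$ from $\Xi$. The difference is at most $|\tilde\chi(y,s)-\tilde\chi(x,t)|$ in absolute value, so the integral tends to zero by continuity of translations in $L^1$.

Letting $\eta\to0$ in (24) gives $\frac{d}{dt}\int(u-\tilde u)_+\,dx\le0$ in distributions. Both solutions are continuous in $L^2$. Exchanging their roles shows that equal initial data imply $u=\tilde u$. ∎
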